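\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\ep{\varepsilon}
\def\diag{\mathrm{diag}}
\def\cp{\stackrel{p}{\rightarrow}}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{\bf\Large When Does the Spatial-Median CUSUM\\ Locate a High-Dimensional Change Point?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Feng, Peng and Wang (2025) estimate a high-dimensional changepoint by maximizing the $L_\infty$-norm of a cumulative sum (CUSUM) statistic built from scaled spatial medians. We show that this estimator fails when the change is too large, and we find the exact threshold. The main tool is a maximum-norm expansion of the scaled spatial median on segments that straddle a change, with no upper bound on the norm of the change. For detectable changes, the estimator is consistent if and only if one explicit inequality holds between the root mean square shift and the position of the change. Below the threshold, under a uniform integrability condition, it attains the optimal rate for sparse changes up to logarithmic terms. Above the threshold, its error is proportional to the sample size. If a fraction $\beta$ of the coordinates of Gaussian data jump by diverging amounts at time $\tau\le n/2$, the reported time is asymptotically $\min\{(1+\beta)\tau,n/2\}$, and binary segmentation can return an unbounded number of changepoints. A simple estimator based on the same medians has no such threshold.
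\end{abstract}

\section{Introduction}

In genomics, finance and other sources of high-dimensional data, detecting a change is usually followed by dating it. The date is commonly taken to be the split at which the test statistic is largest. Since such data often have heavy tails, the sample means in the statistic are increasingly replaced by robust estimators of location.

We study observations $X_1,\ldots,X_n\in\mathbb R^p$ from the model
\begin{equation}\label{cpm}
X_i=\theta_0+\delta\,\ind{i>\tau}+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $\delta\ne0$ and both $n$ and $p$ diverge. For $\gamma\in\{0,0.5\}$, \citet{LFPW} introduced the spatial-median-based CUSUM statistic and its maximizer
\begin{equation}\label{cusum}
C_\gamma(k)=\Big\{\frac kn\Big(1-\frac kn\Big)\Big\}^{1-\gamma}\sqrt n\,\hat D^{-1/2}\big(\hat\theta_{1:k}-\hat\theta_{k+1:n}\big),\qquad
\hat\tau_\gamma=\mathop{\arg\max}_{\lambda_n\le k\le n-\lambda_n}\|C_\gamma(k)\|_\infty .
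\end{equation}
Here $\hat\theta_{a:b}$ is the scaled spatial median of $X_a,\ldots,X_b$, the matrix $\hat D$ is a diagonal estimator of scale, and $\lambda_n$ is a boundary removal parameter. Their theory concerns testing. The estimators $\hat\tau_0$ and $\hat\tau_{0.5}$, which they call $\hat\tau_M$ and $\hat\tau_{M^\dagger}$, are examined by simulation and used to segment genomic data.

Does $\|C_\gamma(k)\|_\infty$ actually peak at $\tau$? Suppose that $\tau<n/2$. As $k$ moves past $\tau$, the weight in \eqref{cusum} continues to grow. The statistic turns down only if the few post-change observations in $X_1,\ldots,X_k$ pull $\hat\theta_{1:k}$ quickly enough towards the new level. A robust estimator resists this pull, and the farther away the new level is, the smaller the fraction of the distance that it moves. Robustness and localization therefore compete.

Existing results do not decide this competition. For the mean-based max-$L_\infty$-type statistic of \citet{Jirak}, the signal part peaks at $\tau$ by linearity; see \citet{WZLF} for recent consistency results under temporal dependence. \citet{Gers} proved consistency of a univariate Wilcoxon-type estimator. \citet{DFW} proposed a univariate statistic of the form \eqref{cusum} based on the Hodges--Lehmann estimator, and assessed its maximizer numerically. The closest work is that of \citet{SWF}, who scan a regularized quadratic form in differences of spatial medians. Their single-change localization theorem assumes that $p\asymp n$ and $\|\delta\|\to0$, so that the medians can be linearized. The Bahadur representations of \citet{CPZ} and \citet{LFZW} concern identically distributed samples, and \citet{LFPW} name their failure under strong signals as an obstacle. In a regression model, \citet{Li} showed by example that the drift of a scan statistic need not peak at the break. We know of no earlier localization theory for \eqref{cusum}, or for spatial-median contrasts in the nonlinear regime.

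This paper makes three contributions.
\begin{itemize}
\item[(i)] We determine the scaled spatial median on every long segment, including those that straddle the change. Its $2p$ estimating equations reduce to two scalar equations. The expansion holds in the maximum norm and for every solution. It needs no upper bound on $\|\delta\|$ and no finite moment of the noise.
\item[(ii)] We give a necessary and sufficient condition for the consistency of $\hat\tau_\gamma$. Consider Gaussian noise and $\tau=n/4$, and let every coordinate shift by $\Delta>0$ standard deviations. Then $\hat\tau_0$ is consistent exactly when $\Delta\le\sqrt5/2$. Its error is polylogarithmic below this value and of order $n$ above it.
\item[(iii)] We find the limit of $\hat\tau_\gamma/n$ for very large changes, show the effect on binary segmentation, and give a correction.
\end{itemize}

Section~\ref{sec:pre} states the assumptions. Section~\ref{sec:med} gives the expansion, and Section~\ref{sec:est} applies it to $\hat\tau_\gamma$. Section~\ref{sec:ada} discusses the adaptive rule and the correction, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

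\textbf{Notations:} We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, and $U(x)=\|x\|^{-1}x\,\ind{x\ne0}$ for the spatial sign. Throughout, $L=\log(np)$ and $a\wedge b=\min\{a,b\}$. The positive constants $c$ and $C$ do not depend on $(n,p)$ and may change from line to line.

\section{Preliminary}\label{sec:pre}

As in \citet{LFPW}, the noise has the form $\epsilon_i=\nu_i\Gamma W_i$ for a nonrandom invertible $p\times p$ matrix $\Gamma$. Let $D=\diag\{d_1^2,\ldots,d_p^2\}$ be the diagonal of $\Gamma\Gamma^\top$, and let $R=D^{-1/2}\Gamma\Gamma^\top D^{-1/2}$.

\begin{assumption}\label{a1}
The entries $W_{ij}$ are i.i.d.\ with a symmetric log-concave density and unit variance. The $\nu_i$ are independent of them and are i.i.d.\ copies of a variable $\nu>0$ with a fixed distribution. For some $c_0>0$, $\E\exp(c_0/\nu)<\infty$.
\end{assumption}

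\begin{remark}
Assumption~\ref{a1} leaves the upper tail of $\nu$ unrestricted. It covers the normal distribution, finite normal scale mixtures, and the multivariate $t$-distribution with any degrees of freedom. On $W_i$ and on the lower tail of $\nu$, it asks more than \citet{LFPW} do.
\end{remark}

The scaled spatial median of \citet{FZW} is a diagonal version of the estimator of \citet{HR}. With $m=b-a+1$, the vector $\hat\theta_{a:b}$ and the positive diagonal matrix $\hat D_{a:b}$ solve
\begin{equation}\label{eqs}
\sum_{i=a}^bU_i=0,\qquad \frac pm\sum_{i=a}^bU_{ij}^2=1\quad(1\le j\le p),\qquad U_i=U\{\hat D_{a:b}^{-1/2}(X_i-\hat\theta_{a:b})\}.
\end{equation}
Our results hold for any choice among the solutions, and for any way of breaking ties in \eqref{cusum}. For a fixed $\varrho>0$, call the first and the last $[n\varrho]$ observations the \emph{end blocks}. The matrix $\hat D$ in \eqref{cusum} is the average of their two scale estimators, each divided by its first diagonal entry.

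\begin{assumption}\label{a2}
(i) $\lambda_{\max}(R)\le pL^{-K}$ and $\lambda_n\ge L^K$, where $K$ is a sufficiently large absolute constant. (ii) $\tau/n\to t_0\in(0,1/2]$, where $t_0>\varrho$ and $t_0>\limsup\lambda_n/n$.
\end{assumption}

\begin{assumption}\label{a3}
The empirical distribution $H_p$ of $|\delta_1|/d_1,\ldots,|\delta_p|/d_p$ converges weakly on $[0,\infty]$ to a distribution $H$ with $H(\{\infty\})<1$.
\end{assumption}

\begin{remark}
Assumption~\ref{a2} allows $\lambda_{\max}(R)\le p^{1-\eta_0}$ and $\lambda_n\sim n^\lambda$ for any $\eta_0,\lambda\in(0,1)$, provided that $L$ is at most a small power of $n\wedge p$. The case $t_0>1/2$ follows by reversing time. The convergence in Assumption~\ref{a3} always holds along subsequences, so its only real restriction is that a positive fraction of the standardized shifts stay bounded.
\end{remark}

We measure the change by
\[
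N=\|D^{-1/2}\delta\|_\infty\qquad\text{and}\qquad \Delta=\Big(\int x^2\,dH(x)\Big)^{1/2}\in[0,\infty].
\]
The first quantity governs detection. The second is the root mean square shift, except that it ignores any $o(p)$ coordinates, however far they move.

\section{Spatial medians across a changepoint}\label{sec:med}

Suppose that a fraction $\ep$ of a segment lies after $\tau$. The sample mean then moves a fraction $\ep$ of the way from $\theta_0$ to $\theta_0+\delta$. We now define the corresponding fraction for the scaled spatial median. For $x\ge0$, let
\[
g(x)=\E\frac1{\sqrt{\nu^2+x^2}},\qquad \psi(x)=xg(x),\qquad \chi(x)=\E\frac{x^2}{\nu^2+x^2}.
\]
The function $g$ decreases to $g(\infty)=0$, while $\psi$ and $\chi$ increase strictly from $0$ to $1$. For $0<\ep\le1/2$ and $0\le s<\infty$, let $\mu=\mu(\ep,s)$ be the unique root in $(0,1)$ of
\begin{equation}\label{mu}
(1-\ep)\,\mu\, g(\mu s)=\ep\,(1-\mu)\,g\{(1-\mu)s\},
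\end{equation}
and let $h(\ep,s)=(1-\ep)\chi(\mu s)+\ep\chi\{(1-\mu)s\}$. The parameter $s$ represents the size of the change in the fitted scale. To determine it, put
\begin{equation}\label{phi}
\Phi_H(h,s)=\int\frac{x^2-s^2}{(1-h)s^2+hx^2}\,dH(x),\qquad
s_H(\ep)=\sup\big\{s>0:\Phi_H\big(h(\ep,s),s\big)>0\big\}.
\end{equation}
The integrand is $1/h$ at $x=\infty$, and $\sup\emptyset=0$. For $0<\ep<1/2$, define
\[
\mu_H(\ep)=\mu\{\ep,s_H(\ep)\},\qquad\text{where }\mu(\ep,\infty)=0 .
\]
Extend $\mu_H$ to $[0,1]$ by $\mu_H(0)=0$ and $\mu_H(1-\ep)=1-\mu_H(\ep)$.

\begin{theorem}\label{t1}
Suppose Assumptions~\ref{a1}--\ref{a3} hold. Then $\mu_H$ is continuous, and there is a deterministic sequence $\eta_n\to0$ such that the following holds with probability tending to one. For all segments $\{a,\ldots,b\}$ of length $m\ge L^K$, the equations \eqref{eqs} have a solution, and every solution satisfies
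\[
\big\|D^{-1/2}\{\hat\theta_{a:b}-\theta_0-\mu_H(\ep_{a:b})\delta\}\big\|_\infty\le C\sqrt{L/m}+\eta_nN,
\]
where $\ep_{a:b}$ is the fraction of the segment that lies after $\tau$.
\end{theorem}

The response of the median to a few foreign observations is described by
\begin{equation}\label{kappa}
\kappa=\frac{g(\Delta)}{g(0)}=\frac{\E(\nu^2+\Delta^2)^{-1/2}}{\E\nu^{-1}}\in[0,1].
\end{equation}

\begin{pro}\label{p1}
As $\ep\downarrow0$, $\mu_H(\ep)/\ep\to\kappa$. Moreover, $1-\mu_H(\ep)\le\{1+\kappa\ep/(1-\ep)\}^{-1}$ for all $\ep\in[0,1)$.
\end{pro}

\begin{remark}\label{rem:sparse}
If only $o(p)$ coordinates change, then $s_H(\ep)=0$ and $\mu_H(\ep)=\ep$. The scaled spatial median then moves exactly as far as the mean, to first order, however large the change is. The fitted scales of the affected coordinates grow with the shift, so the shifted observations are not downweighted.
\end{remark}

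\section{Max-$L_\infty$-type estimators}\label{sec:est}

Let $\ep(t)=(t-t_0)/t$ for $t\ge t_0$ and $\ep(t)=(t_0-t)/(1-t)$ for $t<t_0$. Define
\[
F_\gamma(t)=\{t(1-t)\}^{1-\gamma}\,[1-\mu_H\{\ep(t)\}],\qquad \kappa_*=(1-\gamma)\frac{1-2t_0}{1-t_0}.
\]

\begin{theorem}\label{t2}
Suppose Assumptions~\ref{a1}--\ref{a3} hold and $nN^2/L\to\infty$. Then
\begin{equation}\label{curve}
\max_{\lambda_n\le k\le n-\lambda_n}\bigg|\frac{\|C_\gamma(k)\|_\infty}{d_1\sqrt n\,N}-F_\gamma(k/n)\bigg|\cp0,
\end{equation}
and the following dichotomy holds.
\begin{itemize}
\item[(i)] If $\kappa\ge\kappa_*$, then $\hat\tau_\gamma/n\cp t_0$.
\item[(ii)] If $\kappa<\kappa_*$, then $\pr(t_0+\eta\le\hat\tau_\gamma/n\le1-t_0-\eta)\to1$ for some $\eta>0$.
\end{itemize}
\end{theorem}

As $\Delta$ grows, $\kappa$ decreases from $1$ to $0$. Hence every $t_0<1/2$ has a finite critical size $\Delta_*$, and $\hat\tau_\gamma$ is consistent if and only if $\Delta\le\Delta_*$. When $\nu\equiv1$, as for Gaussian noise, $\kappa=(1+\Delta^2)^{-1/2}$ and $\Delta_*=(\kappa_*^{-2}-1)^{1/2}$. Table~\ref{tab} lists some values. For $\gamma=0$, the critical size tends to zero as the change approaches the boundary. The simulations of \citet{LFPW} have $\|\delta\|/\sqrt p\le0.1$ and $t_0\ge0.25$, far from the transition.

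\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$t_0$ & 0.05 & 0.10 & 0.25 & 0.40\\
\midrule
$\gamma=0$ & 0.34 & 0.52 & 1.12 & 2.83\\
$\gamma=0.5$ & 1.86 & 2.02 & 2.83 & 5.92\\
\bottomrule
\end{tabular}
\caption{The critical shift $\Delta_*$, in standard deviations, for Gaussian noise.}\label{tab}
\end{table}

Strictly below the threshold, the estimator is very accurate.

\begin{theorem}\label{t3}
In addition to the conditions of Theorem~\ref{t2}, suppose that $\kappa>\kappa_*$ and $p^{-1}\|D^{-1/2}\delta\|^2\to\Delta^2$. Then
\[
\pr\big(|\hat\tau_\gamma-\tau|\le CL/N^2+L^K\big)\to1 .
\]
\end{theorem}

\begin{remark}
The last condition says that the squared standardized shifts are uniformly integrable. It holds if $N$ is bounded or if $\|D^{-1/2}\delta\|^2=o(p)$. For Gaussian noise with $R=I_p$ and a change in one coordinate, the minimax localization rate is $N^{-2}$, even when that coordinate is known \citep{WYR}. Theorem~\ref{t3} attains it up to logarithmic terms. When $N$ is bounded away from zero, the error jumps from $O_p(L^K)$ to order $n$ as $\Delta$ crosses $\Delta_*$.
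\end{remark}

For very large changes, the limit of the estimator has a closed form.

\begin{theorem}\label{t4}
Suppose Assumptions~\ref{a1}--\ref{a3} hold with $\nu\equiv1$, and that $H$ has mass $\beta\in(0,1)$ at $\infty$ and mass $1-\beta$ at $0$. Write $u=\ep/(1-\ep)$. Then $\mu_H(\ep)=0$ for $u\le\beta$, $\mu_H(\ep)=1$ for $u\ge1/\beta$, and
\begin{equation}\label{sat}
\frac{\mu_H(\ep)}{1-\mu_H(\ep)}=\sqrt{\frac{u(u-\beta)}{1-\beta u}}\qquad\text{for }\beta<u<1/\beta .
\end{equation}
For both values of $\gamma$,
\[
\hat\tau_\gamma/n\cp\min\{(1+\beta)t_0,\ 1/2\}.
\]
\end{theorem}

\begin{remark}
By Theorem~\ref{t4}, outliers in a fraction $\beta$ of the coordinates carry the scaled spatial median to infinity once their proportion exceeds $\beta/(1+\beta)$. The classical spatial median has breakdown point $1/2$ \citep{LR}. The loss resembles the breakdown of M-estimators of scatter under contamination near a subspace \citep{DT}.
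\end{remark}

We turn to binary segmentation. Let $\hat\zeta_1$ be the average of $\|\hat D^{-1/2}(X_i-\hat\theta)\|^{-1}$ over the end blocks, where $\hat\theta$ is the median of the block containing $i$. The max-$L_\infty$-type tests of \citet{LFPW} reject when
\[
T_\gamma=p^{1/2}\hat\zeta_1\max_{\lambda_n\le k\le n-\lambda_n}\|C_\gamma(k)\|_\infty
\]
exceeds a critical value, which is $O(L^{1/2})$ at any fixed level. After a rejection, the segment is cut at $\hat\tau_\gamma$ and the procedure is repeated on both parts.

\begin{corollary}\label{c1}
In the setting of Theorem~\ref{t4}, let $\beta\le1/2$, $(1+\beta)t_0\le1/2$, $\varrho<\beta/(1+\beta)$ and $\lambda_n=o(n)$. For every fixed $j\ge1$, with probability tending to one, binary segmentation cuts the segment containing $\tau$ at least $j$ times. The $j$th cut is at $\{1-(-\beta)^j\}\tau+o_p(n)$. In particular, the number of reported changepoints diverges in probability.
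\end{corollary}

\section{Adaptive strategy and a correction}\label{sec:ada}

\citet{LFPW} also consider an adaptive rule. It reports $\hat\tau_\gamma$ when the max-$L_\infty$-type test has a smaller $p$-value than their max-$L_2$-type test, and the maximizer of the latter statistic otherwise.

\begin{remark}
This rule does not give consistency for all changes. The max-$L_\infty$-type $p$-values are at most $\exp(CL-T_0^2)$ and $\exp(CL-T_{0.5})$, and $T_\gamma\ge c\sqrt nN$ by \eqref{Tlow} below. The max-$L_2$-type statistics are built from unit vectors and are at most $np$ in absolute value. Whenever the estimate of $\mathrm{tr}(R^2)\ge p$ is at least one, their $p$-values are therefore at least $\exp(-Cn^2p^2)$ and $\exp(-CnpL^{1/2})$, respectively. So the rule selects $\hat\tau_\gamma$ if $N\ge np$. This can be arranged by enlarging one coordinate of $\delta$, which changes neither $H$ nor the conclusion of Theorem~\ref{t2}(ii). For moderate dense changes the rule may select the max-$L_2$-type estimator, which we do not analyze.
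\end{remark}

The threshold disappears if the medians are used only to classify single observations. The idea of choosing a direction on one part of the sample and scanning the rest follows \citet{WS}. Let $\hat\theta^{(1)}$ and $\hat\theta^{(2)}$ be the medians of the first and last end blocks. Let $\hat\jmath$ be the coordinate in which $\hat D^{-1/2}(\hat\theta^{(2)}-\hat\theta^{(1)})$ is largest in absolute value. Set $\xi_i=1$ if $X_{i\hat\jmath}$ is closer to $\hat\theta^{(2)}_{\hat\jmath}$ than to $\hat\theta^{(1)}_{\hat\jmath}$, and $\xi_i=-1$ otherwise. Define
\[
\check\tau=\mathop{\arg\min}_{[n\varrho]\le k\le n-[n\varrho]}\ \sum_{[n\varrho]<i\le k}\xi_i .
\]

\begin{pro}\label{p2}
Under the conditions of Theorem~\ref{t2}, $|\check\tau-\tau|=O_p(N^{-2})$ for every $\Delta\in[0,\infty]$.
\end{pro}

\section{Concluding remarks}\label{sec:con}

The spatial-median CUSUM dates a detectable change correctly exactly when the response $\kappa$ of the median is at least the relative slope $\kappa_*$ of the weight. Sparse changes always meet this condition. Large dense changes away from the center violate it.

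Several questions remain open. At $\kappa=\kappa_*$ we prove consistency but no rate. The exponent $K$ has not been optimized, and the results are asymptotic. It would also be useful to find the thresholds for the statistics of \citet{DFW} and \citet{SWF}, which weight a robust contrast in a similar way.

\appendix
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

The equations \eqref{eqs} are equivariant under translation and coordinatewise rescaling. Standardizing the data divides $C_\gamma$ by $d_1$ and leaves $T_\gamma$ unchanged. We may thus take $\theta_0=0$ and $D=I_p$, so that
\[
X_i=z_i\delta+\nu_iZ_i,\qquad z_i=\ind{i>\tau},\qquad Z_i=\Gamma W_i,\qquad \E Z_iZ_i^\top=R .
\]
An interval of indices $I$ is \emph{long} if $|I|\ge L^K$, and \emph{homogeneous} if $z_i$ is constant on it. We write $\av f_I=|I|^{-1}\sum_{i\in I}f_i$ and omit $I$ when it is clear. Let $\mathcal S$ be the probability simplex in $\mathbb R^p$. For $q\in\mathcal S$, put $Q=\diag(q)$, $(x,y)_q=x^\top Qy$ and $\|x\|_q^2=(x,x)_q$. Note that $\|x\|_q\le\|x\|_\infty$.

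The symbol $\omega$ denotes a deterministic quantity of order $L^{A-aK}$, where $A$ and $a>0$ are absolute constants free of $K$. It may change from line to line. Thus $\omega^{1/2}$ and $L\omega$ are again written $\omega$, and $|I|^{-1/2}\le\omega$ for long $I$. Only finitely many such quantities occur, and $K$ is chosen so that all of them tend to zero. All statements are for sufficiently large $n$.

We use the fact that high-dimensional distances are nearly determined by the radial variables and the locations, as in \citet{HMN}, \citet{CC} and \citet{JWS}. The difficulty here is that both the center and the metric depend on the data and on $\delta$.

\subsection{Proof of main lemmas}

\begin{lemma}\label{l1}
Fix $C_1\ge1$ and let $\mathcal Q=\{q\in\mathcal S:\max_jq_j\le C_1/p\}$. There is a constant $c_1>0$ with the following property. Fix a function $\phi$ on $\mathbb R$ such that $\phi,\phi',\phi''$ are bounded and $\phi(x)=x^{-1/2}$ for $x\ge c_1^2$. With probability tending to one, the following hold for all $i,j,l$.
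\begin{itemize}
\item[(a)] $|Z_{ij}|\le C_0L$ and $\nu_i^{-1}\le C_0L$, for a constant $C_0$.
\item[(b)] $|\sum_{i\in J}(f_i-\E f_i)|\le L^7|J|^{1/2}$ for every interval $J$. Here $f_i$ is any monomial of degree at most six in $(Z_{ij},Z_{il},\nu_i^{-1})$, or $\ind{\nu_i\le x}$ or $\ind{\nu_iZ_{ij}\le x}$ for any $x$.
\item[(c)] $\|Z_i-t\delta\|_q\ge2c_1$ for all $t\in\mathbb R$ and $q\in\mathcal Q$.
\item[(d)] For all long $I$, all $q\in\mathcal S$ and all $\sigma_0,\sigma_1\ge0$,
\[
|\av{Z_j\phi(\|Z\|_q^2+\sigma_z^2/\nu^2)}_I|\le C\sqrt{L/|I|},\qquad
|\av{Z_jZ_l^2\phi'(\|Z\|_q^2)}_I|\le L^6/\sqrt{|I|}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the exponential tails in Assumption~\ref{a1} and Lemma~\ref{l6}(i). For large $C_0$, truncation at $C_0L$ changes the expectation of each monomial by $O(1/n)$. Part (b) then follows from the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities and a union bound.

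We use twice that a curve in $[-M,M]^k$ with monotone coordinates has $\ell_1$-length at most $2kM$. It therefore has an $\alpha$-net in the maximum norm with at most $2kM/\alpha+1$ points.

(c) Let $\alpha=1/(14C_1)$. Clip the coordinates of the curve $t\mapsto t\delta$ to $[-C_0L,C_0L]$, and take an $\alpha$-net. For a net point $y$, let
\[
F_y(Z_i)=p^{-1}\sum_j\min\{1,(3-|Z_{ij}-y_j|/\alpha)_+\}.
\]
The density of $Z_{ij}$ is at most one, so $\E F_y\le6\alpha$. As a function of $W_i$, $F_y$ has Lipschitz constant at most $\alpha^{-1}\{\lambda_{\max}(R)/p\}^{1/2}$. Lemma~\ref{l6}(ii) gives $\pr(F_y>7\alpha)\le3\exp(-c\alpha^2L^{K/2})$, which permits a union bound over $i$ and $y$. Together with (a), this shows that for all $i$ and $t$, at most $7\alpha p$ coordinates have $|Z_{ij}-t\delta_j|\le\alpha$. These coordinates have $q$-mass at most $1/2$. Hence $\|Z_i-t\delta\|_q^2\ge\alpha^2/2$.

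(d) Condition on the $\nu_i$. Clip the numbers $\sigma_{z_i}^2/\nu_i^2$ at $n$, and approximate the resulting vector by a point $(y_i)$ of an $n^{-1/2}$-net of size $O(n^5)$. By (b), this changes the first average by $O(n^{-1/2})$. Let $(b_i,\varphi)$ be $(Z_{ij},\phi)$ for the first bound, and $(Z_{ij}Z_{il}^2,\phi')$, with $y_i=0$, for the second.

Multiplying the $Z_i$ by independent random signs $\xi_i$ preserves their law and $\|Z_i\|_q$, and turns $b_i$ into $\xi_ib_i$. Conditionally on the $Z_i$, apply Lemma~\ref{l6}(iii) to the uniformly Lipschitz maps $t\mapsto b_i\{\varphi(t/|b_i|+y_i)-\varphi(y_i)\}$ at the points $t_i=|b_i|\,\|Z_i\|_q^2$. The sum $\sum_i\xi_it_i$ is linear in $q$, so its absolute value is largest at one of the $p$ vertices of $\mathcal S$. A Chernoff bound, and Hoeffding's inequality for $\sum_i\xi_ib_i\varphi(y_i)$, give
\[
\sup_{q\in\mathcal S}\Big|\sum_{i\in I}\xi_ib_i\varphi(\|Z_i\|_q^2+y_i)\Big|\le C\Big\{L\max_{l'}\sum_{i\in I}b_i^2(1+Z_{il'}^4)\Big\}^{1/2}
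\]
except with probability $(np)^{-10}$. The right side does not involve the signs. Take a union bound over $I,j,l$ and the net. Then use (b) for the first choice of $b_i$, and (a) for the second.
\end{proof}

Part (b) has the following consequence. By Lemma~\ref{l6}(ii), the covariance matrices of $Z_i$ and of $(Z_{ij}^2-1)_{j\le p}$ have operator norm at most $C\lambda_{\max}(R)$. On a long interval, the empirical second moment matrices differ from them by at most $\omega$ in each entry, and so have operator norm at most $\omega p$. For $q\in\mathcal Q$ we have $\|q\|^2\le C_1/p$ and $\|Qv\|^2\le C_1\|v\|_q^2/p$. Therefore, on every long interval and for all $q\in\mathcal Q$ and $v\in\mathbb R^p$,
\begin{equation}\label{op1}
\av{(\|Z\|_q^2-1)^2}\le\omega,\qquad \av{(Z,v)_q^2}\le\omega\|v\|_q^2 .
\end{equation}
By duality, the same operator bounds give, for arbitrary scalars $f_i$,
\begin{equation}\label{op2}
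\|\av{fZ}\|_q\le\omega\av{f^2}^{1/2},\qquad \sum_jq_j|\av{f(Z_j^2-1)}|\le\omega\av{f^2}^{1/2}.
\end{equation}

Fix a long interval $I$, and let $m=|I|$ and $\ep=\av z$. A \emph{weak solution} consists of $\theta\in\mathbb R^p$, $q\in\mathcal S$ and vectors $U_i$ with $\|U_i\|\le1$ such that, with $r_i=\|X_i-\theta\|_q$,
\[
r_iU_i=Q^{1/2}(X_i-\theta),\qquad \av U=0,\qquad \av{U_1^2}=\cdots=\av{U_p^2}.
\]
Inside averages, a subscript refers to a coordinate. Every solution of \eqref{eqs} is a weak solution with $Q\propto\hat D_{a:b}^{-1}$. Conversely, a weak solution with all $r_i>0$ has $\av{U_j^2}=1/p$, hence $q_j>0$, and solves \eqref{eqs}.

\begin{lemma}\label{l2}
Almost surely, a weak solution exists.
\end{lemma}

\begin{proof}
We use a topological argument of the kind familiar from matrix scaling \citep{Menon}. Fix $\alpha>0$. For $q\in\mathcal S$, let $y$ minimize the strictly convex function $\sum_{i\in I}(\alpha+\|Q^{1/2}X_i-y\|^2)^{1/2}$. Put $U_i=(Q^{1/2}X_i-y)/(\alpha+\|Q^{1/2}X_i-y\|^2)^{1/2}$. Then $y$ is continuous in $q$, $\av U=0$, and $y=Q^{1/2}\theta$ for some $\theta$ in the convex hull of the data.

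Almost surely no coordinate of the data is constant on $I$, so $\av{\|U\|^2}>0$. The map $q\mapsto(\av{U_j^2}/\av{\|U\|^2})_{j\le p}$ is continuous and sends each face of $\mathcal S$ into itself. By a standard consequence of Brouwer's theorem it is onto, and so takes the value $(1/p,\ldots,1/p)$. Let $\alpha\to0$ along a subsequence on which the corresponding $\theta$, $q$ and $U_i$ converge.
\end{proof}

Translating the data by $-\delta$ exchanges the two groups, so we may assume that $\ep\le1/2$. For a weak solution, let $v_z=z\delta-\theta$ and $\sigma_z=\|v_z\|_q$ for $z=0,1$.

\begin{lemma}\label{l3}
There are constants $C$ and $C_1$ such that, whenever Lemma~\ref{l1}(b) holds, every weak solution on a long interval with $\ep\le1/2$ has $\sigma_0\le C$ and $\max_jq_j\le C_1/p$.
\end{lemma}

\begin{proof}
By (b), $\av{\|Z\|_q^2}\le2$ for all $q\in\mathcal S$. So for each $\alpha>0$ there is a constant $M$ such that
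\begin{equation}\label{tight}
\nu_i\|Z_i\|_q\le M\quad\text{for all but }\alpha m\text{ indices }i\in I .
\end{equation}
Suppose that $\sigma_0\to\infty$ along a sequence of samples, intervals and weak solutions with $n\to\infty$. Let $e=Q^{1/2}v_0/\sigma_0$, a unit vector. By \eqref{tight}, $\av{(1-z)\|U-e\|}\to0$. Since $\av U=0$,
\[
0\le\av{z\|U+e\|^2}\le2\ep+2e^\top\av{zU}=2\ep-2(1-\ep)+o(1).
\]
Hence $\ep\to1/2$ and $\av{z\|U+e\|^2}\to0$. It follows that $\sum_j|\av{U_j^2}-e_j^2|\le\av{\|U-e\|\|U+e\|}\to0$, and therefore $\sum_j|e_j^2-1/p|\to0$.

Choose $i\le\tau<i'$ in $I$ that satisfy the bound in \eqref{tight} and have $U_i=e+o(1)$ and $U_{i'}=-e+o(1)$. Then $r_i\to\infty$ and, in Euclidean norm,
\[
Q^{1/2}\delta=r_{i'}U_{i'}-r_iU_i+O(1)=-(r_i+r_{i'})\{e+o(1)\}.
\]
By Assumption~\ref{a3}, at least $cp$ coordinates have $|\delta_j|\le C$. On these coordinates the left side has bounded norm, while the norm of the right side diverges. This contradiction proves that $\sigma_0\le C$.

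Next choose $c>0$ such that $\pr(|\nu_iZ_{ij}|\le c)\le2c\,\E\nu^{-1}\le0.2$. At least $m/2$ indices of $I$ have $z_i=0$. By symmetry and (b), at least $m/6$ of them have $X_{ij}>c$, and at least $m/6$ have $X_{ij}\le-c$. Whatever $\theta_j$ is, at least $m/6$ of them have $|X_{ij}-\theta_j|\ge c$. By \eqref{tight}, at least $m/12$ of these also have $r_i\le M+\sigma_0$. Since $r_i^2U_{ij}^2=q_j(X_{ij}-\theta_j)^2$, we get $1/p\ge\av{U_j^2}\ge q_jc^2/\{12(M+\sigma_0)^2\}$.
\end{proof}

From now on we work on the event of Lemma~\ref{l1} for this $C_1$. Write $w_i=1/r_i$ and $a_i=\nu_i/r_i$, which the next lemma shows to be finite, and put
\[
\bar s=\|\delta\|_q,\qquad \bar h=(1-\ep)\chi(\sigma_0)+\ep\chi(\sigma_1).
\]

\begin{lemma}\label{l4}
Every weak solution on a long interval with $\ep\le1/2$ has $r_i\ge c_1\nu_i$ for all $i$, and so solves \eqref{eqs}. There is a $\bar\mu\in[0,1]$ such that
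\begin{gather}
\sigma_0=\bar\mu\bar s+O(\omega),\qquad \sigma_1=(1-\bar\mu)\bar s+O(\omega),\label{e1}\\
(1-\ep)\bar\mu g(\sigma_0)=\ep(1-\bar\mu)g(\sigma_1)+O(\omega),\qquad (1-\ep)\psi(\sigma_0)=\ep\psi(\sigma_1)+O(\omega),\label{e2}\\
\|\theta-\bar\mu\delta\|_\infty\le C\sqrt{L/m}+\omega N,\label{e3}\\
\sum_j\big|q_j(1-\bar h+\bar h\delta_j^2/\bar s^2)-1/p\big|\le\omega .\label{e4}
\end{gather}
If $\ep=0$, then $\|\theta\|_\infty\le C\sqrt{L/m}$ and $\max_j|pq_j-1|\le\omega$.
\end{lemma}

\begin{proof}
\emph{Step 1: the radii.} Let $\bar r_i=(\nu_i^2+\sigma_{z_i}^2)^{1/2}$. Then
\[
r_i^2-\bar r_i^2=\nu_i^2(\|Z_i\|_q^2-1)+2\nu_i(Z_i,v_{z_i})_q .
\]
Use \eqref{op1}, the bound $\bar r_i^2\ge\max\{\nu_i^2,2\nu_i\sigma_{z_i}\}$, and $|x-1|\le|x^2-1|$ for $x\ge0$. This gives
\begin{equation}\label{rad}
\av{(r/\bar r-1)^2}_J\le\omega\qquad\text{for every long }J\subset I .
\end{equation}
The functions $1/\bar r_i$, $\sigma_{z_i}/\bar r_i$ and $\sigma_{z_i}^2/\bar r_i^2$ are monotone in $\nu_i$, and are at most $C_0L$ by (a). By (b) and integration by parts, uniformly in $\sigma_1$,
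\begin{equation}\label{lln}
\av{z/\bar r}=\ep g(\sigma_1)+O(\omega),\quad \av{z\sigma_1/\bar r}=\ep\psi(\sigma_1)+O(\omega),\quad \av{z\sigma_1^2/\bar r^2}=\ep\chi(\sigma_1)+O(\omega).
\end{equation}
The same holds with $(1-z,1-\ep,\sigma_0)$ in place of $(z,\ep,\sigma_1)$. In particular, $\av{1/\bar r}\ge c$ by Lemma~\ref{l3}.

\emph{Step 2: the location equation.} Let $\bar U_i=Q^{1/2}(X_i-\theta)/\bar r_i=(r_i/\bar r_i)U_i$. By \eqref{rad}, $\av{\|\bar U-U\|^2}\le\omega$, and so
\[
\big\|\av{(\nu/\bar r)Z}+\av{z/\bar r}\delta-\av{1/\bar r}\theta\big\|_q=\|\av{\bar U}\|\le\omega .
\]
Put $\bar\mu=\av{z/\bar r}/\av{1/\bar r}$. By \eqref{op2}, $\|\theta-\bar\mu\delta\|_q\le\omega$, which gives \eqref{e1}. By (c) and (a),
\[
r_i\ge\|\nu_iZ_i+(z_i-\bar\mu)\delta\|_q-\omega\ge2c_1\nu_i-\omega\ge c_1\nu_i .
\]
Thus we have a solution of \eqref{eqs}, and $\bar s>0$. The identity $\bar\mu\av{(1-z)/\bar r}=(1-\bar\mu)\av{z/\bar r}$ and \eqref{lln} give the first part of \eqref{e2}. For the second part, multiply the identity by $\bar s$, apply \eqref{e1}, and then apply \eqref{lln}.

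\emph{Step 3: the maximum norm.} Since $r_i\ge c_1\nu_i$,
\[
a_i=\phi\{\|Z_i\|_q^2+\sigma_{z_i}^2/\nu_i^2+2(Z_i,v_{z_i})_q/\nu_i\},\qquad |w_i-1/\bar r_i|\le CL|1-r_i/\bar r_i| .
\]
The function $\phi$ is Lipschitz. So (a), (d), \eqref{op1} and \eqref{rad} give, for every long $J\subset I$,
\begin{equation}\label{aZ}
\|\av{aZ}_J\|_\infty\le C\sqrt{L/|J|}+\omega\max_{i\in J}\sigma_{z_i},\qquad \av{|w-1/\bar r|}_J\le\omega .
\end{equation}
The equation $\av U=0$ reads $\av w\theta=\av{wz}\delta+\av{aZ}$. Here $\av w\ge c$, $\av{wz}/\av w=\bar\mu+O(\omega)$ and $\sigma_z\le N+\|\theta-\bar\mu\delta\|_\infty$. Absorbing the term $\omega\|\theta-\bar\mu\delta\|_\infty$ gives \eqref{e3}.

If $\ep=0$, only $\sigma_0\le\|\theta\|_\infty$ occurs, so the term $\omega N$ is absent. In that case $\nu_i/\bar r_i=1+O(\omega)$. Since $a_i\le1/c_1$, \eqref{rad} gives $\av{|a^2-1|}\le\omega$. By (a) and (b), $1/(pq_j)=\av{a^2(Z_j-\theta_j/\nu)^2}=1+O(\omega)$.

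\emph{Step 4: the scale equation.} Put $\bar a_i=\nu_i/\bar r_i$ and $\bar b_i=(z_i-\bar\mu)\bar s/\bar r_i$. By \eqref{e1} and \eqref{lln}, both are bounded by $2$, $\av{\bar a^2}=1-\bar h+O(\omega)$ and $\av{\bar b^2}=\bar h+O(\omega)$. The vector $U_i'=Q^{1/2}(\bar a_iZ_i+\bar b_i\delta/\bar s)$ is within $\omega$ of $\bar U_i$. Hence
\[
\sum_j\big|q_j\av{(\bar aZ_j+\bar b\delta_j/\bar s)^2}-1/p\big|\le\av{\|U'-U\|\|U'+U\|}\le\omega .
\]
Expand the square. By \eqref{op2}, $\sum_jq_j|\av{\bar a^2(Z_j^2-1)}|\le\omega$. By the Cauchy--Schwarz inequality and \eqref{op2}, the cross terms sum to at most $2\|\av{\bar a\bar bZ}\|_q\le\omega$. Since $\sum_jq_j=\sum_jq_j\delta_j^2/\bar s^2=1$, \eqref{e4} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}

With $y=x^2/s^2-1$, the integrand in \eqref{phi} is $y/(1+hy)$. Thus $\Phi_H$ is nonincreasing in each argument. Also $\Phi_{H_p}\to\Phi_H$ locally uniformly on $(0,1)\times(0,\infty)$. For $s>0$, equation \eqref{mu} says that $(1-\ep)\psi(\mu s)=\ep\psi\{(1-\mu)s\}$. So $\mu s$, $(1-\mu)s$ and $h(\ep,s)$ all increase strictly with $s$. It follows that $\Psi_\ep(s)=\Phi_H(h(\ep,s),s)$ is strictly decreasing, because its integrand is so for each $x\in[0,\infty]$.

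Solutions exist by Lemmas~\ref{l2} and~\ref{l4}. For any solution, let $y_j=\delta_j^2/\bar s^2-1$, so that $\sum_jq_jy_j=0$. Multiply the $j$th difference in \eqref{e4} by $y_j/(1+\bar hy_j)$ and sum over $j$. This gives the first of the bounds
\begin{equation}\label{e5}
|\Phi_{H_p}(\bar h,\bar s)|\le\frac{\omega}{\bar h(1-\bar h)},\qquad \sum_j|q_j-1/p|\le\omega+2\bar h .
\end{equation}
The second follows from \eqref{e4} and the triangle inequality.

Take any sequence, with $n\to\infty$, of samples in our event, long intervals and solutions, whose fractions $\ep_n\le1/2$ tend to some $\ep$. We claim that $\bar\mu\to\mu_H(\ep)$. If $\ep=0$, this follows from \eqref{e2} and $\sigma_0\le C$. Let $\ep>0$. Passing to a subsequence, suppose that $\bar\mu$ and $\sigma_0$ converge and that $\bar s\to s\in[0,\infty]$.

\emph{Case $0<s<\infty$.} By \eqref{e1} and \eqref{e2}, $\bar\mu\to\mu(\ep,s)$ and $\bar h\to h(\ep,s)\in(0,1)$. By \eqref{e5}, $\Psi_\ep(s)=0$, so $s=s_H(\ep)$. For $\ep=1/2$, note that $\mu(1/2,s)=1/2$.

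\emph{Case $s=0$.} Now $\bar\mu\to\ep=\mu(\ep,0)$ and $\bar h\to0$. By \eqref{e5}, $p^{-1}\sum_j(\delta_j^2\wedge1)\le\bar s^2+o(1)\to0$. So $H$ is the point mass at zero, and $s_H(\ep)=0$.

\emph{Case $s=\infty$.} Since $\sigma_0\le C$, \eqref{e1} gives $\bar\mu\to0$ and $\sigma_1\to\infty$. By \eqref{e2}, the limit $\sigma$ of $\sigma_0$ satisfies $(1-\ep)\psi(\sigma)=\ep$, so $\ep<1/2$. For every $s'\in(0,\infty)$, equation \eqref{mu} gives $\mu(\ep,s')s'<\sigma$. Hence
\[
h(\ep,s')<(1-\ep)\chi(\sigma)+\ep=\lim\bar h<1 .
\]
By monotonicity and \eqref{e5}, $\Psi_\ep(s')\ge\lim\Phi_{H_p}(\bar h,\bar s)=0$. Since $\Psi_\ep$ is strictly decreasing and $s'$ is arbitrary, $s_H(\ep)=\infty$ and $\mu_H(\ep)=0$.

This proves the claim. Every $\ep\in[0,1/2]$ is a limit of fractions of long intervals, so a diagonal argument shows that $\mu_H$ is continuous on $[0,1/2]$, and hence on $[0,1]$. The claim and compactness then give $|\bar\mu-\mu_H(\ep_n)|\to0$, uniformly over samples in our event, long intervals and solutions. Combine this with \eqref{e3}, and exchange the groups when the fraction exceeds $1/2$. \qed

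\subsection{Proof of Proposition~\ref{p1}}

Since $y/(1+hy)\le y$, we have $\Phi_H(h,s)\le\Delta^2/s^2-1$, and so $s_H(\ep)\le\Delta$. The stated inequality is trivial if $\Delta=\infty$ or $\ep=0$. Otherwise $\mu=\mu_H(\ep)$ satisfies \eqref{mu} for some $s\le\Delta$, also when $\ep\ge1/2$, by the symmetry of that equation. The inequality then follows from
\begin{equation}\label{odds}
\frac{\mu}{1-\mu}=\frac{\ep}{1-\ep}\cdot\frac{g\{(1-\mu)s\}}{g(\mu s)}\ge\frac{\kappa\ep}{1-\ep}.
\end{equation}

Now let $\ep\downarrow0$. Equation \eqref{mu} gives $\mu(\ep,s)\le1/2$, and then $\mu(\ep,s)\le\ep$ because $g$ decreases. For fixed $s<\Delta$, it follows that $h(\ep,s)\to0$. By monotone convergence, $\Psi_\ep(s)\to\Delta^2/s^2-1>0$. Thus $s_H(\ep)\to\Delta$.

When $s=s_H(\ep)$ is finite, $\psi(\mu s)\le\ep/(1-\ep)$. So $\mu s\to0$ and $(1-\mu)s\to\Delta$, and the identity in \eqref{odds} gives $\mu/\ep\to\kappa$. When $s_H(\ep)=\infty$, both $\mu_H(\ep)$ and $\kappa$ are zero. \qed

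\subsection{Proof of Theorem~\ref{t2}}

The end blocks are homogeneous. They are long because $\lambda_n<n$ and Assumption~\ref{a2}(i) may be imposed with $K+1$ in place of $K$. By Lemma~\ref{l4}, the diagonal entries of $\hat D$ are uniformly $1+o(1)$. Let $B_k=\hat\theta_{k+1:n}-\hat\theta_{1:k}$. By Theorem~\ref{t1} and the uniform continuity of $\mu_H$,
\[
\big\|B_k-[1-\mu_H\{\ep(k/n)\}]\delta\big\|_\infty\le C\sqrt{L/\{k\wedge(n-k)\}}+o(N).
\]
After multiplication by the weight in \eqref{cusum} and by $\sqrt n$, the right side is at most $C\sqrt L+o(\sqrt nN)$. This proves \eqref{curve}. Since $F_\gamma(t)<F_\gamma(t_0)$ outside $[t_0,1-t_0]$, all maximizers of $F_\gamma$ lie inside the scanned range. So the distance from $\hat\tau_\gamma/n$ to the compact set of maximizers tends to zero in probability.

For $t=t_0(1+u)$ with $u>0$, we have $\ep(t)/\{1-\ep(t)\}=u$ and
\begin{equation}\label{ratio}
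\frac{F_\gamma(t)}{F_\gamma(t_0)}=\Big(1+\frac{1-2t_0}{1-t_0}u-\frac{t_0}{1-t_0}u^2\Big)^{1-\gamma}[1-\mu_H\{\ep(t)\}].
\end{equation}
By concavity of $x^{1-\gamma}$ and Proposition~\ref{p1}, this is strictly less than $(1+\kappa_*u)/(1+\kappa u)$. If $\kappa\ge\kappa_*$, then $t_0$ is the unique maximizer, which proves (i).

By Proposition~\ref{p1} again, \eqref{ratio} equals $1+(\kappa_*-\kappa)u+o(u)$ as $u\downarrow0$. If $\kappa<\kappa_*$, the maximum exceeds $F_\gamma(t_0)$. Every maximizer $t$ then has $t(1-t)>t_0(1-t_0)$, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{t3}}

The error in Theorem~\ref{t1} is too large for comparing neighboring splits. We need a bound for increments.

\begin{lemma}\label{l5}
Assume the conditions of Theorem~\ref{t3}, and let $\ell_n=o(n)$. Let $I_0$ and $J$ be adjacent homogeneous intervals, with $z_i=0$ on $I_0$ and $z_i=z_J$ on $J$. Suppose that $m_0=|I_0|\ge cn$ and $L^K\le\ell=|J|\le\ell_n$. Let $(\theta^0,q^0)$ and $(\theta,q)$ be solutions on $I_0$ and on $I_0\cup J$. Then, uniformly,
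\[
\|\theta-\theta^0-z_J\kappa(\ell/m_0)\delta\|_\infty\le C\sqrt{\ell L}/n+o(\ell N/n).
\]
\end{lemma}

\begin{proof}
On $I_0\cup J$ we have $\ep=o(1)$. By \eqref{e2}, $\bar\mu$, $\sigma_0$ and $\bar h$ are $o(1)$. By \eqref{e3}, $\|\theta\|_\infty=o(N)$. By \eqref{e5}, the bound $q_j\le C_1/p$ and uniform integrability, $\bar s\to\Delta$. Hence $\sigma_1\to\Delta$.

Put $x=\|q-q^0\|_1$, $y=\|\theta-\theta^0\|_\infty$, and $Y_i=Z_i-\theta^0/\nu_i$ for $i\in I_0$. Then $\|Y_i-Z_i\|_\infty\le CL\sqrt{L/n}$, and $c_1\le\|Y_i\|_{q'}\le CL$ for all $q'\in\mathcal Q$. Write $\av\cdot_0$ for the average over $I_0$.

\emph{Step 1: the scales.} Let $P_i(q')$ be the probability vector with entries $q'_jY_{ij}^2/\|Y_i\|_{q'}^2$. The scale equation on $I_0$ says that $\av{P(q^0)}_0$ is uniform. Now start from the scale equation on $I_0\cup J$. Removing $J$ changes the average of the squared signs by at most $2\ell/m_0$ in $\ell_1$-norm. Replacing $\theta$ by $\theta^0$ moves each sign by at most $2y/r_i\le CLy$. Therefore
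\[
\|\av{P(q)-P(q^0)}_0\|_1\le2\ell/m_0+CLy .
\]
On the other hand, with $S=\{j:q_j>q_j^0\}$,
\[
\sum_{j\in S}\{P_{ij}(q)-P_{ij}(q^0)\}=\sum_{j\in S,\,l\notin S}(q_jq_l^0-q_j^0q_l)\frac{Y_{ij}^2Y_{il}^2}{\|Y_i\|_q^2\|Y_i\|_{q^0}^2}.
\]
The coefficients $q_jq_l^0-q_j^0q_l$ are nonnegative and sum to $x/2$. The density bound gives $\pr(|Z_{ij}|\wedge|Z_{il}|\ge1/8)\ge1/2$, so $\av{Y_j^2Y_l^2}_0\ge c$ by (b). Averaging over $I_0$ yields
\begin{equation}\label{xb}
x\le CL^5(\ell/n+y).
\end{equation}

\emph{Step 2: the effect of the scales on the location equation.} Let $G(q')=\av{Y\phi(\|Y\|_{q'}^2)}_0$, so that $G(q^0)=0$. We have $\partial G_j/\partial q'_l=\av{Y_jY_l^2\phi'(\|Y\|_{q'}^2)}_0$. Replacing $Y$ by $Z$ and using (a) and (d) bounds this by $CL^6n^{-1/2}$. Hence $\|G(q)\|_\infty\le CL^6n^{-1/2}x$. We claim that
\begin{equation}\label{Gb}
\|G(q)\|_\infty\le o(y)+o(\ell N/n)+\sqrt\ell/n .
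\end{equation}
If $N\ge L^{12}n^{-1/2}$, this follows from \eqref{xb}. Otherwise $N\le\omega$, so $\bar h\le\omega$ on both intervals, and $x\le\omega$ by \eqref{e5}. Together with \eqref{xb}, this gives $x\le CL^5y+(\omega\ell/n)^{1/2}$, and \eqref{Gb} follows again.

\emph{Step 3: the location equation.} For $i\in I_0$, we have $a_i=\phi(\|Z_i-\theta/\nu_i\|_q^2)$. Thus
\[
|a_i-\phi(\|Y_i\|_q^2)|\le C|(Z_i,\theta-\theta^0)_q|/\nu_i+Cy(\sigma_0+\|\theta^0\|_\infty)/\nu_i^2 .
\]
By \eqref{op1}, (a), (b) and the Cauchy--Schwarz inequality, $\|\av{aY}_0-G(q)\|_\infty=o(y)$. The location equation on $I_0\cup J$ can be written as
\[
\av w_0(\theta-\theta^0)=\av{aY}_0+\frac{\ell}{m_0}\big\{\av w_J(z_J\delta-\theta)+\av{aZ}_J\big\}.
\]
By \eqref{aZ}, and by \eqref{lln} applied on $I_0$ and on $J$,
\[
\av w_0=g(0)+o(1),\qquad \av w_J=g(z_J\Delta)+o(1),\qquad \|\av{aZ}_J\|_\infty\le C\sqrt{L/\ell}+o(N).
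\]
With \eqref{Gb}, this proves the lemma up to an additional term $o(y)$. It follows that $y\le C(\ell N+\sqrt{\ell L})/n$, so that term can be absorbed.
\end{proof}

By Theorem~\ref{t2}, there is an $\ell_n=o(n)$ such that $\pr(|\hat\tau_\gamma-\tau|\le\ell_n)\to1$. Let $L^K\le\ell=|k-\tau|\le\ell_n$. Apply Lemma~\ref{l5} to the two segments that start at $1$ and end at $k$ and $\tau$. With the groups exchanged, apply it also to their complements. Since $\|B_\tau-\delta\|_\infty=o(N)$, we obtain
\[
\|B_k-(1-\kappa\ell/m_k)B_\tau\|_\infty\le C\sqrt{\ell L}/n+o(\ell N/n),
\]
where $m_k=\tau$ for $k>\tau$ and $m_k=n-\tau$ for $k<\tau$. The ratio of the weights at $k$ and at $\tau$ is $1+\kappa_*(k-\tau)/\tau+o(\ell/n)$. The matrix $\hat D$ does not depend on $k$, and $\kappa>\kappa_*\ge0$. Hence
\[
\frac{\|C_\gamma(k)\|_\infty}{\|C_\gamma(\tau)\|_\infty}\le1-\frac{c\ell}{n}+\frac{C\sqrt{\ell L}}{nN}.
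\]
This is less than one when $\ell>(C/c)^2L/N^2$, so no such $k$ is a maximizer. \qed

\subsection{Proof of Theorem~\ref{t4} and Corollary~\ref{c1}}

Here $\Phi_H(h,s)=\beta/h-(1-\beta)/(1-h)$, which is positive exactly when $h<\beta$. Let $u\le1$, and write $\psi_0=\psi(\mu s)$ and $\psi_1=\psi\{(1-\mu)s\}$. Equation \eqref{mu} says that $\psi_0=u\psi_1$. Since $\chi=\psi^2$, we get $h(\ep,s)=u\psi_1^2$, which increases from $0$ to $u$ with $s$.

If $u\le\beta$, then $s_H(\ep)=\infty$ and $\mu_H(\ep)=0$. If $u>\beta$, then $\psi_1^2=\beta/u$ and $\psi_0^2=\beta u$ at $s=s_H(\ep)$. Inverting $\psi(x)=x/\sqrt{1+x^2}$ gives
\[
(\mu s)^2=\frac{\beta u}{1-\beta u},\qquad \{(1-\mu)s\}^2=\frac{\beta}{u-\beta},
\]
and \eqref{sat} follows. The case $u>1$ follows by symmetry.

Since $N\to\infty$, Theorem~\ref{t2} applies. Let $t_1=(1+\beta)t_0$. We have $F_\gamma(t)\le\{t(1-t)\}^{1-\gamma}$, with equality on $[t_0,t_1]$. If $t_1\ge1/2$, the unique maximizer is therefore $1/2$. If $t_1<1/2$, then $F_\gamma(t)<F_\gamma(t_1)$ for $t<t_1$. For $t=t_0(1+u)>t_1$, the ratio of the weights at $t$ and $t_1$ is at most $t/t_1<1+u-\beta$. The right side of \eqref{sat} exceeds $u-\beta$, so $1-\mu_H\{\ep(t)\}<1/(1+u-\beta)$. Hence $t_1$ is the unique maximizer. This proves Theorem~\ref{t4}.

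On an end block, Lemma~\ref{l4} gives $\|\hat D^{-1/2}(X_i-\hat\theta)\|\le2\sqrt p\,r_i$, and $\av w\ge c$. With \eqref{curve}, this shows that under the conditions of Theorem~\ref{t2},
\begin{equation}\label{Tlow}
\pr(T_\gamma\ge c\sqrt nN)\to1 .
\end{equation}
Theorem~\ref{t1} and Lemma~\ref{l4} hold simultaneously for all long intervals. So \eqref{Tlow} and Theorem~\ref{t4} also apply to a random segment whose rescaled endpoints converge in probability to points on either side of $t_0$, provided that the limiting relative position of the change lies in $(\varrho,1-\varrho)$.

Suppose that $\tau$ is at limiting distances $a<b$ from the ends of such a segment. The test rejects, and the cut is made at distance $\min\{\beta a,(b-a)/2\}$ from $\tau$, on the longer side. For the whole sample this distance is $\beta t_0$. The new segment containing $\tau$ has $a=\beta b$, with the longer side reversed, and $a/(a+b)=\beta/(1+\beta)>\varrho$. Since $\beta\le1/2$, we have $\beta a\le(b-a)/2$, so the next segment again has this form. Corollary~\ref{c1} follows by induction. \qed

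\subsection{Proof of Proposition~\ref{p2}}

By Lemma~\ref{l4}, with probability tending to one, $|\delta_{\hat\jmath}|\ge N/2$ and both end-block medians are within $N/8$ of their targets in the maximum norm. Condition on end blocks for which this holds. The $\xi_i$ between them are independent, and each differs from $2z_i-1$ with probability at most $\pi=\max_j\pr(\nu_iZ_{ij}\ge N/8)$.

The density of $Z_{ij}$ is symmetric and unimodal with unit variance, so $\pr(|Z_{ij}|\le x)\ge3x/8$ for $0\le x\le2$. Hence $1-2\pi\ge c(N\wedge1)$. Also $\pi\to0$ as $N\to\infty$. The case $\pi=0$ is trivial. Otherwise, apply the maximal inequality on each side of $\tau$ to the exponential supermartingale with parameter $\frac12\log\{(1-\pi)/\pi\}$. For integers $\ell\ge1$, the conditional probability that $|\check\tau-\tau|\ge\ell$ is at most $2\{4\pi(1-\pi)\}^{\ell/2}$. This gives the rate $N^{-2}$ along subsequences with $N$ bounded, and $\pr(\check\tau=\tau)\to1$ along those with $N\to\infty$. \qed

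\subsection{Some useful lemmas}

\begin{lemma}\label{l6}
(i) \citep[Section 5]{LV} A linear combination of independent log-concave variables is log-concave. A log-concave variable $Z$ with mean zero and unit variance has density at most one and satisfies $\pr(|Z|>t)\le e^{1-t}$.

(ii) \citep{Bobkov,Ledoux} Let $W$ have independent log-concave coordinates with unit variance. There are absolute constants $c$ and $C$ such that $\mathrm{Var}\{f(W)\}\le C\,\E\|\nabla f(W)\|^2$ for smooth $f$, and $\pr\{f(W)>\E f(W)+t\}\le3e^{-ct}$ for $1$-Lipschitz $f$.

(iii) \citep[Theorem 4.12]{LT} Let $\xi_i$ be independent uniform signs, let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$, and let $T\subset\mathbb R^m$ be bounded. For $\lambda>0$,
\[
\E\exp\Big\{\frac\lambda2\sup_{t\in T}\Big|\sum_i\xi_i\varphi_i(t_i)\Big|\Big\}\le\E\exp\Big\{\lambda\sup_{t\in T}\Big|\sum_i\xi_it_i\Big|\Big\}.
\]
\end{lemma}

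\end{document}
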